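# A Short Regret Proof for Full-Matrix AdaGrad with Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

ADA-LR approximates full-matrix ADAGRAD by a randomized singular value decomposition. The main theorem of Krummenacher et al. asserts that, with high probability, its regret exceeds the full-matrix bound only by a term measuring the approximation error. We show that this theorem is false as stated: on loss sequences fixed in advance, and for every draw of the projection, the regret grows at least linearly. We then prove the asserted inequality for a repaired method, ADA-LR⁺. It uses the same randomized factorization, adds each residual to the damping, and refactorizes only when the slack in the damping is used up. The bound holds with probability one, for every projection dimension, with smaller constants and no error term. The proof consists of one induction and two completions of a square, and needs no random matrix theory.

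## 1 Introduction

Full-matrix ADAGRAD [2], or ADA-FULL, preconditions its steps with the square root of the accumulated gradient outer products. In dimension $p$ this costs $O(p^3)$ per round. Krummenacher, McWilliams, Kilcher, Buhmann and Meinshausen [1] lower the cost to $O(\tau p^2)$ with a rank-$\tau$ randomized SVD. Their main theorem, Proposition 2 of [1], is a regret bound for the resulting method, ADA-LR.

Our aim is a simple proof of that bound. It cannot be proved for the unmodified method: Section 2 refutes it both for the algorithm printed in [1] and for the different algorithm analysed in its appendix. **What we prove is therefore a corrected theorem.** In Section 3.1 we change the damping and the times at which the factorization is recomputed, and obtain an inequality stronger than the original one, under the hypotheses used in the original argument. In Section 3.2 we show that the repair is small when the factorization is accurate and vanishes when it is exact. Complete proofs are in Section B.

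### 1.1 Related work

The ADA-LR bound is quoted in later work [4], but we know of no second proof and no earlier refutation. The argument in [1] combines a regret bound and two matrix lemmas from [2], two further lemmas on roots of non-symmetric matrices, and a probabilistic error bound from [3].

Closest to our repair are methods based on the deterministic frequent directions sketch, which [6] brought to ADAGRAD. The idea of returning discarded mass as a multiple of the identity is due to [7, 8]. Feinberg et al. [4] apply it to ADAGRAD, and use orthonormal gradients to expose the weakness of fixed damping in [6]. Yang et al. [5] combine it with dual averaging, so that the added multiple of the identity is paid for in operator norm rather than in trace. We borrow both ideas. These works bound the total discarded mass through a special property of frequent directions. Our contribution is a refresh rule that gives such a bound for the randomized SVD, whatever the projection. Damping and refresh times are also coupled, by a different rule, in [9] for Shampoo.

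The telescoping argument for dual averaging is standard [13, 2]. Our Lemma 6 is a form of Lemma 10 in [2], which has a short proof by the be-the-leader lemma in [10]. We prove both ingredients directly and claim no novelty for them. Our first counterexample adapts the lower bound of Orabona and Pál [11] for unconstrained mirror descent.

**Fast random projections.** A subsampled randomized Fourier transform (SRFT) is a $p\times\tau$ matrix $\Pi$ with columns $\sqrt{p/\tau}\,D\theta_j$. Here $D$ is a diagonal matrix of random signs and the $\theta_j$ are $\tau$ distinct, randomly chosen vectors of the orthonormal Fourier basis. For complex matrices, $\top$ denotes the conjugate transpose. Gradients and iterates are always real. Only our counterexamples use the structure of $\Pi$.

### 1.2 Problem setting

In round $t$ the learner picks $\beta_t\in\mathbb R^p$, pays $F_t(\beta_t)=f_t(\beta_t)+\varphi(\beta_t)$ and sees $g_t\in\partial f_t(\beta_t)$. The losses $f_t$ are convex. The regularizer $\varphi$ is proper, closed and convex, so it may encode a constraint. We write

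$$R(T)=\sum_{t=1}^T\big(F_t(\beta_t)-F_t(\beta^{\rm opt})\big),\qquad s_t=\sum_{i\le t}g_i,\qquad G_t=\sum_{i\le t}g_ig_i^\top .$$

Given positive definite matrices $H_0,H_1,\dots$, *dual averaging* plays, for $t\ge0$,

$$\beta_{t+1}=\arg\min_\beta\,\{L_t(\beta)+\varphi(\beta)\},\qquad L_t(\beta)=\langle s_t,\beta\rangle+t\varphi(\beta)+\frac{\langle\beta,H_t\beta\rangle}{2\eta}, \tag{1}$$

where $0\cdot\varphi=0$. For $\varphi=0$ this is $\beta_{t+1}=-\eta H_t^{-1}s_t$. ADA-FULL takes $H_t=\delta I+G_t^{1/2}$. Unmarked norms are Euclidean or spectral.

## 2 Fixed damping in high dimensions

ADA-LR factorizes $G_t$ in every round by the randomized SVD of [3]:

$$Q=\text{an orthonormal basis for the range of }G_t\Pi,\qquad B=Q^\top G_t=U\Sigma V^\top. \tag{2}$$

Two updates appear in [1]. Its Algorithm 1 prints

$$\beta_{t+1}=\beta_t-\eta V(\Sigma^{1/2}+\delta I)^{-1}V^\top g_t. \tag{3}$$

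Its appendix analyses dual averaging with $\delta I$ plus the approximate root,

$$H_t=\delta I+V\Sigma^{1/2}V^\top, \tag{4}$$

and writes that root as $(QQ^\top G_t)^{1/2}$. The guarantee asserted is the following.

**Claim 1** (Proposition 2 of [1]). *Let $4(\sqrt k+\sqrt{8\log(kn)})^2\le\tau\le p$ and $\epsilon=\sqrt{1+7p/\tau}\,\sigma_{k+1}(G_T)$. Outside an event of probability $O(1/k)$,*

$$R(T)\le 2\|\beta^{\rm opt}\|\operatorname{tr}(G_T^{1/2})+(2\tau\sqrt\epsilon+\delta)\|\beta^{\rm opt}\|. \tag{5}$$

The argument in [1] sets $\eta=\|\beta^{\rm opt}\|$ and assumes $\delta\ge\max_t\|g_t\|$. The symbol $n$ comes from [3], where it is the dimension $p$. Reading it as $T$ changes nothing below.

**Proposition 2.** *Let $\eta,\delta>0$ and $\varphi=0$. There are fixed sequences of linear losses with $\|g_t\|=1$ and $s_T=0$ for which the following hold for every draw of the SRFT, whether it is drawn once or in each round.*

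*(a) For $T$ divisible by $4$, the matrix $G_T$ has rank one and update (3) has $R(T)=\Omega(\eta T^{3/2})$ as $T\to\infty$.*

*(b) For $p\ge64\tau$ and $T$ divisible by $2p$, we have $G_T=(T/p)I$ and dual averaging with (4) has*

$$R(T)\ge\frac{\eta\,(T-2p)}{4\delta}.$$

*Part (b) also holds for the update $\beta_{t+1}=\beta_t-\eta H_t^{-1}g_t$. It holds for the root $(QQ^\top G_t)^{1/2}$ too, whenever that root gives positive definite proximal terms.*

See B.3 for the proof. Since the losses sum to zero, every vector is optimal. Take a unit vector $\beta^{\rm opt}$ and $\eta=\delta=1$. In (a), for $k\ge2$, the right side of (5) is $2\sqrt T+1$. In (b), with $p=64\tau$ and $T=200p$, it is at most $3\sqrt{pT}+1<43p$, while $R(T)>49p$. For any $k$ the condition on $\tau$ holds once $\tau$ is large. Thus Claim 1 fails with probability one.

Part (b) points to the gap in [1]. That argument bounds the dual norm of $g_t$ using a pseudo-inverse of the approximate root. This drops the part of $g_t$ outside the sketch, whose true weight stays at $1/\delta$. The argument also needs nested ranges for successive $Q$ and increasing proximal terms, and neither holds when the range rotates.

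## 3 Approximating ADA-FULL with increasing proximal terms

### 3.1 Lazy randomized low-rank approximation

We need an increasing sequence of upper bounds for $G_t$. Adding the residual of each factorization to a damping level $\rho_t$ provides one. Doing so in every round could make $\rho_t$ far too large. However, just after a factorization, all the damping accumulated *before* it is spare. We record this slack as a credit $c_t$ and spend it on new gradients before factorizing again.

---

**Algorithm 1** ADA-LR⁺

**Input:** $\eta>0$, $\delta>0$, $\tau$. Set $M_0=0$, $\rho_0=c_0=0$, $H_0=\delta I$, and obtain $\beta_1$ from (1).

**for** $t=1,\dots,T$ **do**

1. Receive $g_t$ and update $s_t$ and $G_t$.
2. **If** $\|g_t\|^2\le c_{t-1}$, *keep*:
$$M_t=M_{t-1},\qquad\rho_t=\rho_{t-1},\qquad c_t=c_{t-1}-\|g_t\|^2.$$
3. **Otherwise** *refresh*: compute (2) and $r_t=\|G_t-QB\|_F$, and set
$$M_t=V\Sigma V^\top,\qquad\rho_t=\rho_{t-1}+r_t,\qquad c_t=\rho_{t-1}.$$
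4. Obtain $\beta_{t+1}$ from (1) with $H_t=\delta I+(M_t+\rho_tI)^{1/2}$.

**end for**

---

The Frobenius norm is chosen because it is cheap. The proofs use only $\|G_t-QB\|\le r_t\le\operatorname{tr}G_t$, so the spectral norm serves equally well. The upper inequality holds because $\|(I-QQ^\top)G_t\|_F\le\|G_t\|_F\le\operatorname{tr}G_t$. A round still costs $O(\tau p^2)$; see Section A.

**Proposition 3** (Main result). *Let $\delta\ge\max_t\|g_t\|$. For every $\tau$, every choice of projections and every comparator $\beta^{\rm opt}$, ADA-LR⁺ satisfies*

$$R(T)\le\frac{\langle\beta^{\rm opt},H_T\beta^{\rm opt}\rangle}{2\eta}+\eta\operatorname{tr}(G_T^{1/2}). \tag{6}$$

*In particular, for $\eta=\|\beta^{\rm opt}\|>0$,*

$$R(T)\le\Big(1+\frac{\sqrt3}{2}\Big)\|\beta^{\rm opt}\|\operatorname{tr}(G_T^{1/2})+\frac\delta2\|\beta^{\rm opt}\|. \tag{7}$$

See B.1 for the proof. Since $1+\sqrt3/2<2$, inequality (7) implies (5) for all $k$ and $\tau$, with failure probability zero. It holds path by path, so the losses may depend on the projections.

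### 3.2 Distance from ADA-FULL

A bound of the form (5) does not by itself show that a preconditioner is useful, since a scalar adaptive step size attains it up to a constant [12]. The quality of the sketch enters through the matrix $H_T$ in (6).

**Proposition 4.** *Suppose $r_t\le r$ at every refresh up to time $T$. Then $\rho_T\le2r+\sqrt{2r\operatorname{tr}G_T}$, and for all $t\le T$,*

$$\delta I+G_t^{1/2}\preceq H_t\preceq(\delta+\sqrt{\rho_T})I+G_t^{1/2}.$$

So (6) exceeds the same bound for ADA-FULL by at most $\sqrt{\rho_T}\,\|\beta^{\rm opt}\|^2/(2\eta)$. With spectral residuals, $r$ plays the role intended for $\epsilon$ in Claim 1. If the factorizations are exact, then ADA-LR⁺, dual averaging with (4), and ADA-FULL coincide. Proposition 4 is not needed for Proposition 3.

## 4 Discussion

Inequality (5) is false for ADA-LR and true, in a stronger form, for ADA-LR⁺. The proof is short because it never asks whether a factorization is accurate: each one pays for its own residual, and the credit keeps the total below $2\operatorname{tr}G_T$. This removes the SRFT error theorem, the non-symmetric roots, the pseudo-inverses and the imported regret lemmas. The only matrix facts left are the two order properties in Section C.

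We make no claim about RADAGRAD, for which [1] states no theorem, or about empirical performance. Our counterexamples leave open what the unmodified method achieves when $\delta$ is allowed to grow with $T$.

# Supplementary Information

## A Computational Complexity

Updating $G_t$ costs $O(p^2)$. A refresh, including its residual, costs $O(\tau p^2)$, as does one round of ADA-LR. For real factors and $\varphi=0$, step 4 costs $O(\tau p)$ by the formula

$$H_t^{-1}=V\big((\Sigma+\rho_tI)^{1/2}+\delta I\big)^{-1}V^\top+\frac{I-VV^\top}{\sqrt{\rho_t}+\delta},$$

where $V,\Sigma$ are the latest factors. This has the shape of the corrected update in Section 3.3 of [1], with a decreasing weight outside the sketch. For complex factors, (1) involves only the real part of $H_t$. That is a multiple of $I$ plus a matrix of rank at most $2\tau$, so the step costs $O(\tau^2p)$.

## B Analysis

### B.1 Regret bound for ADA-LR⁺

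Put $A_t=M_t+\rho_tI$ and $\gamma_t=\operatorname{tr}G_t$. The first lemma records what the credit guarantees.

**Lemma 5.** *The sequence $A_t$ is nondecreasing in the semidefinite order, and for all $t\ge0$:*

*(I) $M_t\preceq G_t$ and $G_t+c_tI\preceq A_t$;*

*(II) $0\le c_t\le\gamma_t$ and $\rho_t\le\gamma_t+c_t$.*

The second sums the dual norms of the gradients.

**Lemma 6.** *If $H_{t-1}\succ0$ and $H_{t-1}^2\succeq G_t$ for $1\le t\le T$, then*

$$\sum_{t=1}^T\langle g_t,H_{t-1}^{-1}g_t\rangle\le2\operatorname{tr}(G_T^{1/2}).$$

*Proof of Proposition 3.* Since $A_t$ is nondecreasing, so is $H_t$, by Lemma 7(i). The point $\beta_t$ minimizes $L_{t-1}+\varphi$, which is a convex function plus $\langle\beta,H_{t-1}\beta\rangle/(2\eta)$. Hence, for every $\beta=\beta_t+x$,

$$\begin{aligned}
L_t(\beta)&\ge L_{t-1}(\beta)+\varphi(\beta)+\langle g_t,\beta\rangle\\
&\ge L_{t-1}(\beta_t)+\varphi(\beta_t)+\langle g_t,\beta_t\rangle+\langle g_t,x\rangle+\frac{\langle x,H_{t-1}x\rangle}{2\eta}\\
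&\ge\min L_{t-1}+\varphi(\beta_t)+\langle g_t,\beta_t\rangle-\frac\eta2\langle g_t,H_{t-1}^{-1}g_t\rangle,
\end{aligned}$$

where the last step completes the square in $x$. Minimize over $\beta$ and sum over $t$. Using $\min L_0=0$, $\min L_T\le L_T(\beta^{\rm opt})$ and the convexity of $f_t$, we get

$$R(T)\le\frac{\langle\beta^{\rm opt},H_T\beta^{\rm opt}\rangle}{2\eta}+\frac\eta2\sum_{t=1}^T\langle g_t,H_{t-1}^{-1}g_t\rangle .$$

By Lemma 5 and $\delta\ge\|g_t\|$,

$$H_{t-1}^2\succeq\delta^2I+A_{t-1}\succeq g_tg_t^\top+G_{t-1}=G_t,$$

so Lemma 6 gives (6). Lemma 5 also gives $\|A_T\|\le\|G_T\|+\rho_T\le3\gamma_T$. Therefore

$$\|H_T\|\le\delta+\sqrt{3\operatorname{tr}G_T}\le\delta+\sqrt3\operatorname{tr}(G_T^{1/2}),$$

and (7) follows. □

### B.2 Proofs of supporting results

*Proof of Lemma 5.* We use induction. At $t=0$ all quantities vanish.

In a keep round, $M_t$, $\rho_t$ and $\gamma_t+c_t$ are unchanged, and $0\le c_t\le c_{t-1}$. The matrix $G_t$ does not decrease, while $G_t+c_tI$ does not increase because $g_tg_t^\top\preceq\|g_t\|^2I$. So all the assertions persist.

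In a refresh round, $M_t^2=B^\top B$, and hence $G_t^2-M_t^2=(G_t-QB)^\top(G_t-QB)$. Thus

$$M_t^2\preceq G_t^2\preceq M_t^2+r_t^2I\preceq(M_t+r_tI)^2 .$$

Lemma 7(i) gives $M_t\preceq G_t\preceq M_t+r_tI$. Together with $M_{t-1}\preceq G_t$, this yields

$$A_{t-1}\preceq G_t+\rho_{t-1}I\preceq A_t .$$

Since $c_t=\rho_{t-1}$, monotonicity and (I) follow. For (II), the refresh condition $c_{t-1}<\|g_t\|^2$ gives

$$0\le c_t=\rho_{t-1}\le\gamma_{t-1}+c_{t-1}<\gamma_t,\qquad\rho_t=r_t+c_t\le\gamma_t+c_t.\qquad\square$$

*Proof of Lemma 6.* Fix $\xi>0$, and put $S_t=(G_t+\xi^2I)^{1/2}$ and $\Delta_t=S_t-S_{t-1}$. Then $(H_{t-1}+\xi I)^2\succeq S_t^2$ and

$$g_tg_t^\top=S_t^2-S_{t-1}^2=S_t\Delta_t+\Delta_tS_t-\Delta_t^2.$$

By both parts of Lemma 7,

$$\langle g_t,(H_{t-1}+\xi I)^{-1}g_t\rangle\le\operatorname{tr}(S_t^{-1}g_tg_t^\top)=2\operatorname{tr}\Delta_t-\operatorname{tr}(\Delta_tS_t^{-1}\Delta_t)\le2\operatorname{tr}\Delta_t .$$

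Sum over $t$ and let $\xi\to0$. □

This completes the proof of the main result.

*Proof of Proposition 4.* Let $q_0=0$, and let $q_i$ be the damping after the $i$th of the $m$ refreshes. The credit after that refresh is $q_{i-1}$, so $\gamma_t$ grows by more than $q_{i-1}$ from refresh $i$ to refresh $i+1$. For $m\ge2$ this gives $\sum_{i=0}^{m-2}q_i\le\gamma_T$, and therefore

$$q_{m-2}^2=\sum_{i=1}^{m-2}(q_i-q_{i-1})(q_i+q_{i-1})\le2r\gamma_T .$$

Now use $\rho_T=q_m\le q_{m-2}+2r$. For $m\le1$ we have $\rho_T\le r$. The matrix inequalities follow by taking roots in $G_t\preceq A_t\preceq G_t+\rho_TI\preceq(G_t^{1/2}+\sqrt{\rho_T}\,I)^2$. □

### B.3 Lower bounds for ADA-LR

*Proof of Proposition 2.* Let $e_1,\dots,e_p$ be the standard basis and $f_t(\beta)=\langle g_t,\beta\rangle$. Both sequences below have $s_T=0$, so $R(T)=\sum_t\langle g_t,\beta_t\rangle$.

**(a)** Let $T=4m$. Take $g_t=-e_1$ for $t\le2m$ and $g_t=e_1$ afterwards. Then $G_t=te_1e_1^\top$. No entry of $\Pi$ vanishes, so the factorization is exact, and (3) reads $\beta_{t+1}=\beta_t-a_tg_t$ with $a_t=\eta/(\sqrt t+\delta)$. For any starting point, exchanging the order of summation gives

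$$R(T)=\sum_{j=1}^{T}a_j\langle g_j,s_j\rangle=\sum_{j=1}^{2m}ja_j-\sum_{j=1}^{2m-1}ja_{4m-j}.$$

Since $a_t$ decreases,

$$R(T)\ge\sum_{j=1}^mj(a_j-a_{4m-j})\ge\frac{m^2}{2}(a_m-a_{2m})\sim\frac\eta2\Big(1-\frac1{\sqrt2}\Big)m^{3/2}.$$

**(b)** Repeat the cycle $e_1,-e_1,e_2,-e_2,\dots,e_p,-e_p$. Here we identify $H_t$ with the real symmetric matrix of its quadratic form on $\mathbb R^p$. Let $t$ be odd and $g_t=e_i$. Since $s_{t-1}=0$, both updates in (b) satisfy $\beta_{t+1}-\beta_t=-\eta H_t^{-1}e_i$. So rounds $t$ and $t+1$ together cost

$$\eta\langle e_i,H_t^{-1}e_i\rangle\ge0 .$$

It suffices to show that this cost is at least $\eta/(2\delta)$ for each of the $T/2-p$ odd times $t>2p$. At such a time, $G_t$ is diagonal and positive definite, with condition number at most $2$.

Let $W$ be the span of the columns of $\Pi$ and their complex conjugates. Conjugation permutes the Fourier basis, so $W$ has an orthonormal basis of at most $2\tau$ vectors whose entries all have modulus $p^{-1/2}$. Hence $|x_i|^2\le(2\tau/p)\|x\|^2$ for $x\in W$. Every $y\in G_t^2W$ therefore satisfies

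$$|y_i|^2\le2^4\,\frac{2\tau}{p}\,\|y\|^2\le\tfrac12\|y\|^2 .$$

Let $z$ be the component of $e_i$ orthogonal to $G_t^2W$. It is real, because that space is closed under conjugation. The last display gives $\langle e_i,z\rangle=\|z\|^2\ge\frac12$.

We have $(G_t\Pi)^\top G_tz=0$, so $Bz=0$ and $V\Sigma^{1/2}V^\top z=0$. The principal root of $QQ^\top G_t=QB$ also annihilates $z$, being a polynomial in $QB$ without constant term. For either root, $\langle z,H_tz\rangle=\delta\|z\|^2$. The Cauchy–Schwarz inequality now gives

$$\langle e_i,H_t^{-1}e_i\rangle\ge\frac{\langle e_i,z\rangle^2}{\langle z,H_tz\rangle}=\frac{\|z\|^2}{\delta}\ge\frac1{2\delta}.\qquad\square$$

The failure does not depend on ties among minimizers. Appending the loss $\|\beta-\beta^{\rm opt}\|$ makes $\beta^{\rm opt}$ the unique minimizer. It cannot lower the regret, and the right side of (5) remains $O(\sqrt T)$ for fixed $p$.

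## C Supporting Results

**Lemma 7** (Classical; see [14, Section V.1]). *Let $X,Y\succeq0$.*

*(i) If $X^2\preceq Y^2$, then $X\preceq Y$.*

*(ii) If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$.*

*Proof.* (i) Suppose $(Y-X)v=\lambda v$ with $v\ne0$ and $\lambda<0$. Then $0\le\langle v,(Y^2-X^2)v\rangle=\lambda\langle v,(X+Y)v\rangle$. This forces $Xv=Yv=0$, contradicting $\lambda v\ne0$.

(ii) Use $\langle v,X^{-1}v\rangle=\max_w\{2\operatorname{Re}\langle v,w\rangle-\langle w,Xw\rangle\}$. □
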